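# The Second-Order Cost of Learning in a Single Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

Several streaming algorithms attain the leading term $\sigma^2/N$ of the excess risk of the empirical risk minimizer (ERM). The ERM's next term is of order $N^{-2}$, while the best remainder known for a single pass with linear memory is of order $N^{-3/2}$. We show that the right order is $N^{-2}\log N$, and for Gaussian least squares we find the constant.

1. On smooth, strongly convex problems, a single pass that stores $O(1)$ vectors has risk at most $\sigma^2/N+(2\Gamma+\epsilon)\sigma^2N^{-2}\log N$ for large $N$. Here $\epsilon>0$ is arbitrary and $\Gamma$ is an explicit measure of the variability of the Hessian.
2. For least squares in $d$ dimensions, where $\Gamma=d+1$, no single-pass algorithm with $o(d^2)$ bits of memory can remove the logarithm or lower the constant $2$, whatever its running time.

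For least squares, streaming with small memory therefore costs exactly $(2+o(1))\,d\log(N/d)$ samples.

## 1 Introduction

Let $\psi_1,\dots,\psi_N$ be independent copies of a random loss $\psi$ on $\mathbb R^d$, and let $w_*$ minimize
$$P(w)=\mathbb E[\psi(w)].$$
The risk of an estimator $\hat w$ is $\mathbb E[P(\hat w)-P(w_*)]$. On regular problems the ERM has risk $\sigma^2/N+O(N^{-2})$, where
$$\sigma^2=\tfrac12\,\mathbb E[\xi^\top H^{-1}\xi],\qquad \xi=\nabla\psi(w_*),\qquad H=\nabla^2P(w_*).$$

An algorithm that reads each sample once and keeps only a few vectors can also reach $(1+o(1))\sigma^2/N$. This says only that it wastes $o(N)$ samples. The classical way to compare two such efficient estimators is the *deficiency* of Hodges and Lehmann (1970), the number of additional samples that one needs in order to do as well as the other. A remainder of order $N^{-3/2}$ corresponds to a deficiency of order $\sqrt N$. A remainder of order $N^{-2}$ corresponds to a bounded deficiency.

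We ask whether a single pass with linear memory can match the ERM to second order and, if it cannot, how many samples it must lose.

### 1.1 This work

1. We give an algorithm that uses two gradient evaluations per sample, stores $O(1)$ vectors, and loses about $2\Gamma\log N$ samples.
2. We prove that in Gaussian least squares, every algorithm with $S$ bits of memory loses at least about $2\cdot16^{-S/d^2}\,d\log(N/d)$ samples.

The constant $2$ has two sources. Early in the stream, samples must be summarized before $w_*$ is known accurately, and the $t$-th sample loses a fraction of about $d/t$ of its value. Late in the stream, each gradient must be multiplied by $H^{-1}$. This matrix is too large to remember, so it has to be inferred from the samples that remain, and the $t$-th sample loses a fraction of about $d/(N-t)$. Each effect sums to $d\log(N/d)$.

| Algorithm or bound | Memory | Remainder after the $1/N$ term |
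|---|---|---|
| Averaged SGD (Bach and Moulines, 2011) | $O(1)$ vectors | $O(N^{-7/6})$ |
| Averaged SGD (Gadat and Panloup, 2023) | $O(1)$ vectors | $O(N^{-5/4})$ |
| ROOT-SGD (Li et al., 2022) | $O(1)$ vectors | $O(N^{-3/2})$ |
| **This work, upper bound** | $O(1)$ vectors | $\le(2\Gamma+\epsilon)\sigma^2N^{-2}\log N$ |
| **This work, optimum for least squares** | $d\log^2N\ll S\ll d^2$ bits | $(2+o(1))\Gamma\sigma^2N^{-2}\log(N/d)$ |

*Table 1. Single-pass methods with the optimal leading constant. Some earlier bounds are stated for the squared distance or the squared gradient norm, and the assumptions vary.*

### 1.2 Related work

**Stochastic approximation.** First-order efficiency of averaged SGD is due to Ruppert (1988) and Polyak and Juditsky (1992). Frostig et al. (2015) obtained it with finite-sample guarantees by variance reduction. Jain et al. (2018) and Chen et al. (2026) use acceleration to shorten the initial phase. The closest upper bound to ours is the $N^{-3/2}$ remainder of Li et al. (2022).

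**Second-order efficiency.** Fisher (1925), Rao (1961) and Efron (1975) measured the information lost when a sample is reduced to a statistic by the conditional variance of the score. For maximum likelihood this loss stays bounded. Barnes et al. (2020) use the conditional expectation of the score to study quantized samples. Our lower bound adds up such losses along the stream, starting from the identity behind the van Trees inequality (Gill and Levit, 1995).

**Memory lower bounds.** Lower bounds are known for sparse regression (Steinhardt and Duchi, 2015), worst-case streams (Dagan et al., 2019), mean estimation (Wu et al., 2026) and non-Gaussian component analysis (Pensia et al., 2027). For noiseless Gaussian regression, Sharan et al. (2019) proved a memory–sample tradeoff, which OpenAI (2026) sharpened to $\Omega(d\log(1/\epsilon))$ samples for accuracy $\epsilon$. Bounds that hold only up to constant factors cannot detect an additive loss of $d\log N$ out of $N$ noisy samples.

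**Comparison to related work.** Our inner loop is that of SVRG (Johnson and Zhang, 2013), run on fresh samples around an estimated gradient in stages of geometric length, as in Frostig et al. (2015). We carry the gradient estimate from one point to the next with gradient differences, as SARAH (Nguyen et al., 2017) and ROOT-SGD do. Spreading an accumulated imbalance over the remaining horizon is an idea from revenue management (Jasin, 2014). To our knowledge, both the resulting second-order constant and the matching lower bound are new. We prove that the constant is optimal for Gaussian least squares, and we do not claim that it is optimal on every problem.

### 1.3 Organization

Section 2 states the results and Section 3 applies them. Section 4 analyzes the algorithm and Section 5 proves the lower bound. The appendices treat finite precision and list the standard facts that we use.

## 2 Main results

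We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|V\|_q=(\mathbb E|V|^q)^{1/q}$ for a random vector $V$. Let $\langle u,v\rangle_*=\frac12u^\top H^{-1}v$, with norm $|\cdot|_*$. Then $\sigma^2=\mathbb E|\xi|_*^2$, which we assume is positive.

Let $B=\nabla^2\psi(w_*)-H$, and let $\xi'$ be a copy of $\xi$ independent of $B$. The second-order term is governed by
$$\Gamma=\frac{\mathbb E|BH^{-1}\xi'|_*^2}{\sigma^2}.$$
This number does not change if the loss is rescaled or the coordinates are changed linearly.

### 2.1 Assumptions

We scale the loss so that the strong convexity parameter is $1$. Let $\zeta(w)=\nabla\psi(w)-\nabla P(w)$.

**Assumption 1.** There are constants $1\le L\le\ell$ and $M\ge0$ such that, for all $w$ and $w'$:

1. $I\preceq\nabla^2P(w)\preceq LI$.
2. $\mathbb E\zeta(w)=0$, $\|\xi\|_4<\infty$, and $\|\zeta(w)-\zeta(w')\|_4\le\ell|w-w'|$.
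3. The maps $\nabla^2\psi$ (almost surely), $\nabla^2P$ and $\nabla^3P$ are $M$-Lipschitz.

Quadratic losses have $M=0$. Item 2 and Fatou's lemma give $\|Bv\|_4\le\ell|v|$. For a starting point $w_0$, put
$$s=\|\xi\|_4+\ell|w_0-w_*|.$$
Then $\sigma^2\le s^2$ and $\Gamma\sigma^2\le\ell^2s^2$.

### 2.2 Algorithm

The algorithm keeps an anchor $a$ and a vector $G$. After $t$ samples, $G$ estimates $t\nabla P(a)$. Each stage takes a damped Newton-type step without forming a matrix, and then transports $G$ to the new anchor. The stages lengthen until the middle of the stream and shorten afterwards.

**Algorithm 1.** The inputs are $w_0,N,L,\ell$ and a small $\epsilon>0$. Set
$$\beta=\epsilon+\epsilon^2,\qquad \gamma=\frac{\epsilon^4}{16L^2\ell^2},\qquad m=\Big\lceil\frac1\gamma\log\frac{2L^2}{\epsilon^4}\Big\rceil,\qquad t_0=\Big\lceil\frac{m+1}{\epsilon^2}\Big\rceil .$$

1. Run $\lceil t_0\log(t_0/\ell^2)\rceil$ steps of SGD from $w_0$ with step size $1/t_0$, and call the result $a_0$. Number the remaining samples $1,\dots,T$.
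2. Set $G=\sum_{i\le t_0}\nabla\psi_i(a_0)$.
3. For $k=1,2,\dots$, while $r_{k-1}:=\min\{t_{k-1},T-t_{k-1}\}$ is at least $t_0$:
   - Set $n_k=\lfloor\epsilon r_{k-1}\rfloor$, $t_k=t_{k-1}+n_k$ and $\lambda_k=(t_{k-1}+m)/(n_k-m)$.
   - *Solve.* Set $g=\beta G/t_{k-1}$ and $w=a_{k-1}$. For each of the next $m$ samples, update
   $$w\leftarrow w-\gamma\big(\nabla\psi_i(w)-\nabla\psi_i(a_{k-1})+g\big),\qquad G\leftarrow G+\nabla\psi_i(a_{k-1}).$$
   Then set $a_k=w$.
   - *Transport.* For each of the next $n_k-m$ samples, update
   $$G\leftarrow G+\nabla\psi_i(a_k)+\lambda_k\big(\nabla\psi_i(a_k)-\nabla\psi_i(a_{k-1})\big).$$
4. Return the last anchor, $\hat w=a_J$.

The following is an immediate consequence of the finite-sample bound in Theorem 1.

**Corollary 1.** Under Assumption 1, there are $C,\epsilon_0>0$ depending only on $L$ such that, for $\epsilon\le\epsilon_0$,
$$\limsup_{N\to\infty}\frac{N^2}{\log N}\Big(\mathbb E[P(\hat w)-P(w_*)]-\frac{\sigma^2}N\Big)\le2\Gamma\sigma^2+C\epsilon\ell^2s^2 .$$

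### 2.3 The limits of a single pass

For the lower bound, the samples are pairs $(x,y)$ with
$$x\sim\mathcal N(0,H),\qquad y=x^\top w_*+\nu,\qquad\nu\sim\mathcal N(0,1)\text{ independent of }x,$$
and $\psi(w)=\frac12(y-x^\top w)^2$. Here $\sigma^2=d/2$, and the ERM has risk exactly $d/(2(N-d-1))$.

An *$S$-bit algorithm* has a fixed initial state $\Pi_0$ and states $\Pi_t=F_t(\Pi_{t-1},x_t,y_t)\in\{0,1\}^S$. Its output is a function of $\Pi_N$. All these maps are arbitrary measurable functions, and they may depend on a random seed that is not charged to the memory.

Let $\mathcal R(H)$ be the risk averaged over $w_*\sim\mathcal N(0,I/d)$. Define the algorithm's deficiency $\Delta$ by
$$\sup_{I/2\,\preceq\,H\,\preceq\,2I}\mathcal R(H)=\frac d{2(N-\Delta-d-1)} .$$
Thus the algorithm performs like the ERM on $N-\Delta$ samples. Theorem 2 gives the following.

**Corollary 2.** Let $d\to\infty$ and $N/d\to\infty$. If $S=o(d^2)$, then $\Delta\ge(2-o(1))\,d\log(N/d)$. A deficiency of $O(d)$ requires $S\ge\frac14d^2\log_2\log(N/d)-O(d^2)$.

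## 3 Applications

### 3.1 Linear least-squares regression

**Corollary 3.** Let $d\to\infty$, $N/d\to\infty$, $S/(d\log^2N)\to\infty$ and $S/d^2\to0$. The smallest deficiency of an $S$-bit algorithm is
$$(2+o(1))\,d\log(N/d).$$

*Proof.* The lower bound is Corollary 2. For the upper bound, apply Algorithm 1 to the loss $2\psi$ with $w_0=0$. Assumption 1 holds with $L=4$, $M=0$ and $\ell^2=Cd$. Moreover $s^2\le Cd(1+|w_*|^2)$, whose average over $w_*$ is $O(d)$.

A standard Gaussian vector $z$ satisfies $\mathbb E(zz^\top-I)^2=(d+1)I$, so $\Gamma=d+1$. Theorem 1 gives, uniformly in $H$,
$$\mathcal R(H)\le\frac d{2N}+\frac{d(d+1)}{2N^2}\big((2+C\epsilon)\log(N/d)+C_\epsilon\big).$$
By Appendix A, this bound is attained with $C_\epsilon d\log^2N$ bits. Let $\epsilon\to0$ slowly. ∎

### 3.2 Logistic regression

Let $\psi(w)=\log(1+e^{-yx^\top w})+\frac\lambda2|w|^2$, with $x$ bounded, $y\in\{\pm1\}$ and $\lambda>0$. The derivatives of orders two to four are uniformly bounded, so $\psi/\lambda$ satisfies Assumption 1. Corollary 1 gives risk $\sigma^2/N+O(N^{-2}\log N)$, whether or not the logistic model is correct.

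## 4 Analysis of the algorithm

We use three kinds of constants, whose values may change from line to line.

- $C$, like the constants in $O(\cdot)$, depends only on $L$.
- $C_\epsilon$ depends only on $L$ and $\epsilon$.
- $C_M$ may depend on everything except $N$, and is zero when $M=0$.

We assume that $\epsilon\le\epsilon_0(L)$ and $N\ge C_\epsilon\ell^2$, so that $T\ge\max\{N/2,4t_0\}$. Put $\tau=\log(N/\ell^2)$.

**Theorem 1.** Under Assumption 1, Algorithm 1 satisfies
$$\mathbb E[P(\hat w)-P(w_*)]\le\frac{\sigma^2}N+\frac{(2\Gamma\sigma^2+C\epsilon\ell^2s^2)\,\tau+C_\epsilon\ell^2s^2+C_M}{N^2}.$$

### 4.1 Common lemmas

Strong convexity gives $|w-w'|\le|\nabla P(w)-\nabla P(w')|$, which we use without comment. If $\mathbb E[V\mid U]=0$, then
$$\|U+V\|_4^2\le\|U\|_4^2+4\|V\|_4^2. \tag{1}$$
To see this, put $u=\|U\|_4$ and $v=\|V\|_4$. Expanding and applying Hölder's inequality gives $\mathbb E|U+V|^4\le u^4+6u^2v^2+4uv^3+v^4\le(u^2+4v^2)^2$.

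**Lemma 1.** Run the solve phase from a fixed anchor $a$ with a fixed $g$. Let $a'$ be its output, and put $e=\nabla P(a')-\nabla P(a)+g$. With $Q=(I-\gamma H)^m$,
$$\|e\|_4\le\epsilon^2|g|,\qquad\|Q\|\le\epsilon^2,\qquad|\mathbb Ee-Qg|\le C_M(|\nabla P(a)|+|g|)\,|g|.$$
In addition, the first anchor satisfies $\|\nabla P(a_0)\|_4\le3Ls/\sqrt{t_0}$.

*Proof.* Let $w^\circ$ solve $\nabla P(w^\circ)=\nabla P(a)-g$, so that $|w^\circ-a|\le|g|$. Let $w^{(j)}$ be the iterates and $\delta_j=\|w^{(j)}-w^\circ\|_4$. The noiseless update contracts toward $w^\circ$ by the factor $1-\gamma$. Since $9\gamma\ell^2\le1$, (1) gives
$$\delta_{j+1}^2\le(1-\gamma)^2\delta_j^2+4\gamma^2\ell^2(\delta_j+|g|)^2\le(1-\gamma)\delta_j^2+8\gamma^2\ell^2|g|^2 .$$
Hence $\delta_j^2\le(e^{-\gamma j}+8\gamma\ell^2)|g|^2$, and $\|e\|_4\le L\delta_m\le\epsilon^2|g|$. Also $\|Q\|\le e^{-\gamma m}\le\epsilon^2$.

Put $z_j=H(\mathbb Ew^{(j)}-a)+g$, and write $\mathbb E\nabla P(w^{(j)})-\nabla P(a)+g=z_j+\theta_j$. Since $\|w^{(j)}-a\|_4\le3|g|$ and the Hessian is Lipschitz,
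$$|\theta_j|\le9M(|\nabla P(a)|+|g|)|g|.$$
We have $z_0=g$ and $z_{j+1}=(I-\gamma H)z_j-\gamma H\theta_j$. Thus $|z_m-Qg|\le L\max_j|\theta_j|$. The third claim follows because $\mathbb Ee=z_m+\theta_m$.

For the warm-up, the same contraction argument with target $w_*$ gives $\delta_{j+1}^2\le(1-1/t_0)\delta_j^2+8\|\xi\|_4^2/t_0^2$. Therefore $\|a_0-w_*\|_4^2\le8s^2/t_0$. ∎

We next record some properties of the schedule. Since $m+1\le\epsilon^2t_0$, we have $(1-\epsilon)\epsilon r_{k-1}\le n_k-m\le n_k\le\epsilon r_{k-1}$. It follows that
$$\beta\lambda_k=(1+O(\epsilon))\frac{t_{k-1}}{r_{k-1}},\qquad r_k\ge(1-\epsilon)r_{k-1},\qquad t_k\le(1+\epsilon)t_{k-1}. \tag{2}$$
Also $\ell^2/\epsilon^6\le t_0\le C_\epsilon\ell^2$, and the last stage has $(1-\epsilon)t_0\le r_J=T-t_J<t_0$.

Let $k_0$ be the first index with $t_{k_0}>T/2$. For $k\le k_0$, the numbers $r_{k-1}=t_{k-1}$ increase geometrically. For $k>k_0$, the numbers $r_{k-1}=T-t_{k-1}$ decrease geometrically. Comparing $n_k/r_{k-1}$ with $\log(t_k/t_{k-1})$ in the first range and with $\log(r_{k-1}/r_k)$ in the second, and summing geometric series, we get
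$$\sum_k\frac{n_k}{r_{k-1}}\le2(1+\epsilon)\tau,\qquad\sum_{k\le k_0}\frac k{r_{k-1}}+\sum_{k>k_0}\frac1{r_{k-1}}\le\frac{C_\epsilon}{t_0}. \tag{3}$$

### 4.2 Progress of the algorithm

Let $G_k$ be the value of $G$ after stage $k$, and put
$$p_k=\nabla P(a_k),\qquad Z_k=G_k-t_kp_k .$$
The conditional means of the increments of $G$ during stage $k$ add up to $t_kp_k-t_{k-1}p_{k-1}$. Hence $Z_k$ is a sum of martingale differences:
$$Z_k=\Xi_k+R_k,\qquad\Xi_k=\sum_{i\le t_k}\xi_i,\qquad R_k=\sum_{i\le t_k}\rho_i .$$
Here $\xi_i=\nabla\psi_i(w_*)$. In step 2 and in the solve phases, $\rho_i=\zeta_i(a)-\xi_i$, where $a$ is the current anchor. In the transport phase of stage $k$,
$$\rho_i=\zeta_i(a_k)-\xi_i+\lambda_k\big(\zeta_i(a_k)-\zeta_i(a_{k-1})\big).$$

Let $e_k$ be the error of Lemma 1 in stage $k$. Then $\|e_k\|_4\le\epsilon^2\beta\|G_{k-1}\|_4/t_{k-1}$, and
$$p_k=p_{k-1}-\beta\frac{G_{k-1}}{t_{k-1}}+e_k=(1-\beta)p_{k-1}-\beta\frac{Z_{k-1}}{t_{k-1}}+e_k, \tag{4}$$
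$$G_k=(1-\beta)G_{k-1}+n_kp_k+t_{k-1}e_k+(Z_k-Z_{k-1}). \tag{5}$$
Note that $1-\beta+\epsilon^2\beta\le1-\epsilon-\epsilon^2/2$.

**Lemma 2 (Crude bounds).** For every stage,
$$\|p_k\|_4\le\frac{16Ls}{\sqrt{t_k}},\qquad\|Z_k\|_4\le4s\sqrt{t_k},\qquad\|Z_k-Z_{k-1}\|_4\le4s\sqrt{n_k},\qquad\|G_k\|_4\le128Ls\sqrt{r_k/\epsilon}.$$
Moreover, $\|G_k\|_4\le Cs\sqrt{t_k}$, $\|R_0\|_2\le C\ell s$ and $\|R_k-R_{k-1}\|_2\le C\ell s$.

*Proof.* We prove the displayed bounds by induction, together with the claim that $\|\rho_i\|_4\le s$ for all $i\le t_k$. By (1), this claim implies both bounds on $Z$. For $k=0$, Lemma 1 gives the bound on $p_0$ and $\|\rho_i\|_4\le3L\ell s/\sqrt{t_0}\le s$. The bound on $G_0=t_0p_0+Z_0$ follows.

For $k\ge1$, (4) gives
$$\|p_k\|_4\le\frac{16L(1-\epsilon)+8\epsilon}{\sqrt{t_{k-1}}}\,s\le\frac{16Ls}{\sqrt{t_k}}.$$
By (2) and (4),
$$\lambda_k\|p_k-p_{k-1}\|_4\le\frac{Cs}{\sqrt{\epsilon r_{k-1}}}. \tag{6}$$
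Every sample of stage $k$ therefore has $\|\rho_i\|_4\le C\ell s/\sqrt{\epsilon r_{k-1}}$. This is at most $s$, because $r_{k-1}\ge\ell^2/\epsilon^6$. Next, (5) gives
$$\|G_k\|_4\le(1-\epsilon)\|G_{k-1}\|_4+32Ls\sqrt{\epsilon r_{k-1}}.$$
The induction closes by (2), since $\sqrt{1-\epsilon}-(1-\epsilon)\ge\epsilon/4$.

The remaining claims follow from $G_k=t_kp_k+Z_k$, the bounds on $\rho_i$, and orthogonality of martingale differences. ∎

The output satisfies
$$-t_Jp_J=\Xi_J+R_J-G_J,\qquad\|G_J\|_4\le C_\epsilon\ell s. \tag{7}$$
It remains to bound the second moment of $R_J$ sharply and to bound the cross terms.

### 4.3 The logarithmic term

**Lemma 3.** $\mathbb E|R_J|_*^2\le(2\Gamma\sigma^2+C\epsilon\ell^2s^2)\tau+C_\epsilon\ell^2s^2+C_M$.

*Proof.* We have $\mathbb E|R_J|_*^2=\sum_i\mathbb E|\rho_i|_*^2$. By Lemma 2 and (3), step 2 and the solve phases contribute at most
$$C\ell^2s^2\Big(1+\sum_km/t_{k-1}\Big)\le C_\epsilon\ell^2s^2.$$

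For the transport phases, put $u_k=p_k+\lambda_k(p_k-p_{k-1})$. For fixed $w,w'$ with gradients $p=\nabla P(w)$ and $p'=\nabla P(w')$, Assumption 1 gives
$$\big\|\zeta(w)-\zeta(w')-BH^{-1}(p-p')\big\|_2\le3\ell M(|p|+|p'|)\,|p-p'|. \tag{8}$$
Together with (6), Lemma 2 and Hölder's inequality, this yields $\|\rho_i-B_iH^{-1}u_k\|_2^2\le C_M/(t_kr_{k-1})$. By (3), these errors sum to at most $C_M$.

We claim that $u_k=-u_k^\circ+v_k$, with the following two properties. First, $u_k^\circ$ is a combination of the $\xi_i$, $i\le t_{k-1}$, with deterministic scalar coefficients whose squares sum to at most $(1+2\epsilon)/r_{k-1}$. Second,
$$\sum_kn_k\|v_k\|_2^2\le C\epsilon^2s^2\tau+C_\epsilon s^2. \tag{9}$$

*Stages $k\le k_0$.* Write $u_k=p_{k-1}+(1+\lambda_k)(p_k-p_{k-1})$, and note that $(1+\lambda_k)\beta=1+O(\epsilon)$. By (4), $u_k$ is within $C\epsilon\|G_{k-1}\|_4/t_{k-1}$ in $L^2$ of
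$$p_{k-1}-G_{k-1}/t_{k-1}=-Z_{k-1}/t_{k-1}.$$
Take $u_k^\circ=\Xi_{k-1}/t_{k-1}$. Lemma 2 gives
$$\|v_k\|_2\le\frac{C\epsilon s}{\sqrt{r_{k-1}}}+\frac{C\ell s\sqrt k}{r_{k-1}} .$$

*Stages $k>k_0$.* Define $G^\circ_{k_0}=0$ and $G_k^\circ=(1-\beta)G^\circ_{k-1}+\Xi_k-\Xi_{k-1}$. The sum $q_k$ of the squared coefficients of $G_k^\circ$ satisfies $q_k\le(1-\epsilon)^2q_{k-1}+\epsilon r_{k-1}$. By induction and (2), $q_k\le r_k/(1-\epsilon)$.

Let $b_k=\|G_k-G_k^\circ\|_2$. Since $r_{k_0}\ge T/4$, we have $b_{k_0}\le Csr_{k_0}/\sqrt T$. By (5) and Lemma 2,
$$b_k\le(1-\beta)b_{k-1}+\frac{C\epsilon sr_{k-1}}{\sqrt T}+C\epsilon^{5/2}s\sqrt{r_{k-1}}+C\ell s .$$
Unroll this using $r_{k-j}\le(1-\epsilon)^{-j}r_k$. The three resulting geometric series have ratios $\frac{1-\beta}{1-\epsilon}$, $\frac{1-\beta}{\sqrt{1-\epsilon}}$ and $1-\beta$. Their sums are at most $1/\epsilon^2$, $2/\epsilon$ and $1/\epsilon$. Hence
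$$b_k\le C_\epsilon sr_k/\sqrt T+C\epsilon s\sqrt{r_k}+C_\epsilon\ell s .$$
Take $u_k^\circ=G_{k-1}^\circ/r_{k-1}$. Since $u_k=p_k-(1+O(\epsilon))G_{k-1}/r_{k-1}+\lambda_ke_k$,
$$\|v_k\|_2\le\frac{C\epsilon s}{\sqrt{r_{k-1}}}+\frac{C_\epsilon s}{\sqrt T}+\frac{C_\epsilon\ell s}{r_{k-1}} .$$
Summing both ranges with (3), and using $t_0\ge\ell^2$, proves (9).

In the transport phase, $B_i$ is independent of $(u_k^\circ,v_k)$. Therefore
$$\mathbb E|B_iH^{-1}u_k^\circ|_*^2\le\frac{(1+2\epsilon)\Gamma\sigma^2}{r_{k-1}},\qquad\mathbb E|B_iH^{-1}v_k|_*^2\le\ell^2\|v_k\|_2^2.$$
Minkowski's inequality, (3) and (9) give
$$(\mathbb E|R_J|_*^2)^{1/2}\le\big(2(1+C\epsilon)\Gamma\sigma^2\tau\big)^{1/2}+C\epsilon\ell s\sqrt\tau+C_\epsilon\ell s+C_M .$$
Square this, using $2ab\le\epsilon a^2+b^2/\epsilon$ and $\Gamma\sigma^2\le\ell^2s^2$. ∎

### 4.4 The cross terms

Applying Cauchy–Schwarz to the cross terms in (7) would leave a remainder of order at least $N^{-3/2}$. In fact these terms are bounded.

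**Lemma 4.** Both $|\mathbb E\langle\Xi_J,R_J\rangle_*|$ and $|\mathbb E\langle\Xi_J,G_J\rangle_*|$ are at most $C_\epsilon\ell^2s^2+C_M$.

*Proof.* Let $c(w)=\mathbb E\langle\xi,\zeta(w)-\xi\rangle_*$. By orthogonality, $\mathbb E\langle\Xi_J,R_J\rangle_*=\sum_i\mathbb E\langle\xi_i,\rho_i\rangle_*$. Step 2 contributes $t_0\mathbb Ec(a_0)$, and stage $k$ contributes $t_k\mathbb Ec(a_k)-t_{k-1}\mathbb Ec(a_{k-1})$. The sum telescopes to $t_J\mathbb Ec(a_J)$.

By (8), $c(w)$ is a linear form in $\nabla P(w)$ of norm at most $\ell s$, up to an error $C_M|\nabla P(w)|^2$. Since $\mathbb EZ_J=0$, we have $t_J\mathbb Ep_J=\mathbb EG_J$. The first bound follows from (7) and Lemma 2.

For the second bound, define a seminorm on random vectors by
$$[V]=\sup_{\|A\|\le1}\mathbb E[\Xi_J^\top AV],$$
where $A$ ranges over deterministic matrices. If $V$ is determined by time $t$, only the terms of $\Xi_J$ up to time $t$ contribute. If $V=Z_k-Z_{k-1}$, only the terms from stage $k$ contribute. Lemma 2 thus gives
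$$[G_0]\le Cs^2t_0,\qquad[p_k]\le Cs^2,\qquad[Z_k-Z_{k-1}]\le Cs^2n_k .$$

For $e_k$, the contributing terms are $\Xi_{k-1}$ and the $m$ terms of the solve phase. Against $\Xi_{k-1}$ we may replace $e_k$ by its conditional mean, which Lemma 1 describes. Against the other terms we use Cauchy–Schwarz. With $g=\beta G_{k-1}/t_{k-1}$,
$$[t_{k-1}e_k]\le\epsilon^2\beta[G_{k-1}]+C_M\|\Xi_{k-1}\|_4(\|p_{k-1}\|_4+\|g\|_4)\|G_{k-1}\|_2+t_{k-1}\|e_k\|_2\,s\sqrt m .$$
By Lemma 2 and $m\le r_{k-1}$, the last two terms total at most $(Cs^2+C_M)r_{k-1}$. Substituting into (5),
$$[G_k]\le(1-\epsilon-\epsilon^2/2)[G_{k-1}]+(Cs^2+C_M)r_{k-1}.$$
Since $r_k\ge(1-\epsilon)r_{k-1}$, induction gives $[G_k]\le(C_\epsilon s^2+C_M)r_k$. Finally, $r_J\le C_\epsilon\ell^2$ and $\|H^{-1}\|\le1$. ∎

*Proof of Theorem 1.* Expand the square in (7), and apply Lemmas 3 and 4:
$$t_J^2\,\mathbb E|p_J|_*^2\le t_J\sigma^2+(2\Gamma\sigma^2+C\epsilon\ell^2s^2)\tau+C_\epsilon\ell^2s^2+C_M .$$
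Since $N-C_\epsilon\ell^2\le t_J\le N$ and $\ell^2\tau/N\le1$, the quantity $\mathbb E|p_J|_*^2$ obeys the bound of the theorem.

To pass to the risk, write $p=\nabla P(w)$. Taylor expansion of $P$ and $\nabla P$ at $w_*$ gives, for all $w$,
$$\big|P(w)-P(w_*)-|p|_*^2-\mathcal T(p)\big|\le C_M|p|^4,\qquad\mathcal T(p)=-\tfrac13\nabla^3P(w_*)[H^{-1}p]^{\otimes3}.$$
By Lemma 2, the quartic error has expectation at most $C_M/N^2$.

For the cubic term, independence gives $\mathbb E\mathcal T(\Xi_J)=t_J\mathbb E\mathcal T(\xi)$. Also $|\mathcal T(u)-\mathcal T(v)|\le M|u-v|(|u|+|v|)^2$. Hence (7) gives
$$t_J^3\,|\mathbb E\mathcal T(p_J)|\le C_MN\big(1+\|R_J-G_J\|_2\big)\le C_MN(1+\sqrt\tau).$$
The inequality $C_M\sqrt\tau\le\epsilon\ell^2s^2\tau+C_M$, with a new $C_M$ on the right, completes the proof. ∎

## 5 A lower bound for algorithms with bounded memory

We now work in the model of Section 2.3.

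**Theorem 2.** For every $\eta\in(0,1/2)$ there are $d_0$ and $C_\eta$ with the following property. For all $N\ge d\ge d_0$ and every $S$-bit algorithm, some $H$ with $\|H-I\|\le\eta$ satisfies
$$\mathcal R(H)\ge\frac d{2N}+\frac{d^2}{2N^2}\Big((2-\eta)\,16^{-S/d^2}\log\frac Nd-C_\eta\Big).$$

It suffices to prove this for small $\eta$, with errors $C\eta$ in place of $\eta$. In this section $C$ is a universal constant, and $d$ is large in terms of $\eta$.

We regard the symmetric matrices, with the Frobenius norm, as a Euclidean space of dimension $D=d(d+1)/2$. For a random symmetric matrix $V$, write $h$ for differential entropy and define the conditional entropy power
$$\mathsf N(V\mid W)=\frac{e^{2h(V\mid W)/D}}{2\pi e}.$$
Conditioning on $S$ more bits lowers the entropy by at most $S\log2$. So if $\Pi\in\{0,1\}^S$,
$$\mathsf N(V\mid W,\Pi)\ge\alpha\,\mathsf N(V\mid W),\qquad\alpha:=16^{-S/d^2}. \tag{10}$$
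We write $\operatorname{mmse}(X\mid W)=\mathbb E|X-\mathbb E[X\mid W]|^2$, and $\mathrm I$ for mutual information.

### 5.1 Predicting a Gaussian score

Both halves of the stream lead to the same task: predict the score of a Gaussian vector whose precision matrix is only partly known.

**Lemma 5.** Let $V$ be a random positive definite matrix, $\mu$ a random vector and $W$ any random element. Suppose that $z\sim\mathcal N(\mu,V^{-1})$ given $(V,\mu,W)$. Let $q=\lceil d/\eta^2\rceil$. Then
$$\operatorname{mmse}\big(V(z-\mu)\mid W,z\big)\ge(1-C\eta)\,\frac{D\,\mathsf N(V\mid W)}{\mathbb E\|V\|}\,\exp\Big(-\frac{2q}D\,\mathrm I(z;V,\mu\mid W)\Big).$$

*Proof.* Let $f(W,z)$ be the optimal predictor and $E$ its mean squared error. We turn it into an estimator of $V$. Given $(V,\mu,W)$, draw independent copies $z_1,\dots,z_q$ of $z$, with average $\bar z$. Put
$$\Omega=\sum_j(z_j-\bar z)(z_j-\bar z)^\top,\qquad\hat V=\sum_jf(W,z_j)(z_j-\bar z)^\top\Omega^{-1}.$$
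With $\omega_j=f(W,z_j)-V(z_j-\mu)$, we have $\hat V-V=\sum_j\omega_j(z_j-\bar z)^\top\Omega^{-1}$. Hence
$$\|\hat V-V\|_F^2\le\frac{\sum_j|\omega_j|^2}{\lambda_{\min}(\Omega)} .$$
Symmetrizing $\hat V$ does not increase this error.

Both $\hat V$ and $\Omega$ are functions of $O=(W,z_1,\dots,z_q)$. Apply the maximum-entropy bound (B1) conditionally on $O$, and then Jensen's inequality:
$$D\,\mathsf N(V\mid O)\le qE\,\exp\big(-\mathbb E\log\lambda_{\min}(\Omega)\big).$$

Now $\Omega=V^{-1/2}\Omega_0V^{-1/2}$, where $\Omega_0$ is standard Wishart with $q-1$ degrees of freedom. Thus $\lambda_{\min}(\Omega)\ge\lambda_{\min}(\Omega_0)/\|V\|$. Let $X=q/\lambda_{\min}(\Omega_0)$. By (B4), $X\le1+C\eta$ except with probability $e^{-d/2}$. By (B3), $\mathbb E(\log X)_+^2\le\mathbb EX\le2d$. Cauchy–Schwarz gives $\mathbb E\log X\le C\eta$, and so
$$D\,\mathsf N(V\mid O)\le(1+C\eta)\,E\,\mathbb E\|V\| .$$

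Finally, the $z_j$ are conditionally independent, so $h(V\mid O)\ge h(V\mid W)-q\,\mathrm I(z;V,\mu\mid W)$. ∎

### 5.2 The risk as a sum of losses

**The prior.** We draw $\Lambda=H^{-1}$ independently of $w_*$. Let $\varphi$ be the Gaussian density on symmetric matrices with mean $I$ and variance $\eta^2/(64d)$ in each orthonormal coordinate. Let
$$\chi(\Lambda)=\min\{1,\,2(1-\|\Lambda-I\|/\eta)_+\}.$$
The prior density $\pi$ is proportional to $\varphi\chi^2$, so $\|\Lambda-I\|\le\eta$ always.

Under $\varphi$ we have $\mathbb E\|\Lambda-I\|\le\eta/4$ by (B4). The normalizing constant is therefore at least $1/2$. Since $\chi$ is $(2/\eta)$-Lipschitz,
$$\mathbb E\|\nabla\log\pi(\Lambda)\|_F^2\le2\Big(\frac{128\,dD}{\eta^2}+\frac{32}{\eta^2}\Big)\le\frac{320\,dD}{\eta^2}. \tag{11}$$
We bound the average of $\mathcal R(H)$ under this prior. For that purpose we may fix the seed, so the algorithm is deterministic.

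**An exact identity.** Define
$$U_t=\sum_{i\le t}x_i\nu_i-d\,w_*,\qquad V_t=dI+\sum_{i\le t}x_ix_i^\top,\qquad\mu_t=V_t^{-1}\sum_{i\le t}x_iy_i .$$
Then $U_t=-V_t(w_*-\mu_t)$. Given $\Lambda$ and the first $t$ samples, $w_*\sim\mathcal N(\mu_t,V_t^{-1})$.

Condition on $\Lambda$. Since $U_N$ has mean zero given the data, $\mathbb E[\hat w^\top U_N]=0$. Directly, $\mathbb E[w_*^\top U_N]=-d$ and $\mathbb E[U_N^\top\Lambda U_N]=Nd+d\operatorname{tr}\Lambda$. Expanding the square gives
$$\mathbb E\big|H^{1/2}\big(N(\hat w-w_*)-\Lambda U_N\big)\big|^2=2N^2\mathcal R(H)-Nd+d\operatorname{tr}\Lambda .$$
Averaging over $\Lambda$ yields
$$2N^2\,\mathbb E\mathcal R(H)\ge Nd-2d^2+(1-\eta)\operatorname{mmse}(\Lambda U_N\mid w_*,\Pi_N). \tag{12}$$
This proves the theorem when $N/d$ is bounded in terms of $\eta$. From now on, assume $N\ge10t_*$, where $t_*=\lceil d/\eta^5\rceil$.

**A decreasing filtration.** Let $N_0=\lfloor N/2\rfloor$, and define
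$$\mathcal B_t=\sigma\big(w_*,\Pi_t,(x_i,\nu_i)_{i>t}\big),\qquad\mathcal A_t=\mathcal B_t\vee\sigma(\Lambda).$$
Each state is computed from the previous state and the next sample. Therefore
$$\mathcal A_0\supseteq\dots\supseteq\mathcal A_{N_0}\supseteq\mathcal B_{N_0}\supseteq\dots\supseteq\mathcal B_N=\sigma(w_*,\Pi_N).$$
The conditional expectations of $\Lambda U_N$ along this chain have orthogonal increments. The last term of (12) is thus a sum of mean squared increments, and we bound the contribution of each half separately.

### 5.3 The first half of the stream

**Lemma 6.** $\operatorname{mmse}(\Lambda U_N\mid\mathcal A_{N_0})\ge(1-C\eta)\,\alpha d^2\log(N/d)-C_\eta d^2$.

*Proof.* Take $t\ge t_*$, $b=\lfloor\eta^3t\rfloor$ and $t'=t+b\le N_0$. Given $(\Lambda,w_*)$, later samples are independent of earlier ones. Hence
$$\mathbb E[U_N\mid\mathcal A_t]=\phi_t+U_N-U_t,\qquad\phi_t:=\mathbb E[U_t\mid\Lambda,w_*,\Pi_t].$$
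The increment between $\mathcal A_t$ and $\mathcal A_{t'}$ is therefore $\Lambda(U_{t'}-U_t+\phi_t-\phi_{t'})$.

Let $W_0=(\Lambda,(x_i,y_i)_{i\le t})$ and $W=(W_0,\Pi_{t'})$. The vectors $U_t$, $\phi_t$ and $\phi_{t'}$ are functions of $(W,w_*)$. So the mean squared increment is at least
$$(1-\eta)^2\operatorname{mmse}\big(V_{t'}(w_*-\mu_{t'})\mid W,w_*\big).$$
The triple $(V_{t'},\mu_{t'},W)$ is a function of $\Lambda$ and the first $t'$ samples. Lemma 5 therefore applies with $z=w_*$. We bound its three ingredients.

*Norm.* By (B4), $\mathbb E\|V_{t'}\|\le(1+C\eta)t$.

*Information.* By data processing and the chain rule, $\mathrm I(w_*;V_{t'},\mu_{t'}\mid W)$ is at most the information that the $b$ new samples carry about $w_*$ given $W_0$. By (B3), that information is
$$\tfrac12\mathbb E\log\det(V_t^{-1}V_{t'})\le\tfrac b2\,\mathbb E\operatorname{tr}(V_t^{-1}H)\le\frac{bd}{2(t-d-1)}\le\eta^3d.$$
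The exponential factor in Lemma 5 is thus at least $1-C\eta$.

*Entropy.* Given $W_0$, the matrix $\Omega=V_{t'}-V_t$ is Wishart, with score $\frac12((b-d-1)\Omega^{-1}-\Lambda)$. By (B2) and (B3),
$$\mathsf N(V_{t'}\mid W_0)\ge\frac{2(b-d-3)}{(1+\eta)^2}.$$
By (10), $\mathsf N(V_{t'}\mid W)\ge(1-C\eta)\,2\alpha b$.

Since $2D\ge d^2$, the mean squared increment is at least
$$(1-C\eta)\,\alpha d^2\,b/t\ge(1-C\eta)\,\alpha d^2\log(t'/t).$$
Sum over consecutive blocks, starting at $t_*$. The last block that fits ends after $N_0/2$. ∎

### 5.4 The second half of the stream

**Lemma 7.** $\operatorname{mmse}(\Lambda U_N\mid\mathcal B_N)-\operatorname{mmse}(\Lambda U_N\mid\mathcal B_{N_0})\ge(1-C\eta)\,\alpha d^2\log(N/d)-C_\eta d^2$.

*Proof.* Let $Y_t=\mathbb E[\Lambda U_N\mid\mathcal B_t]$ and $A_t=\mathbb E[\Lambda\mid\mathcal B_t]$. Then
$$Y_t=\mathbb E[\Lambda U_t\mid\mathcal B_t]+A_t\sum_{i>t}x_i\nu_i .$$
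The noises $(\nu_i)_{i>t}$ are independent of $(\Lambda,U_t,w_*,\Pi_t,(x_i)_{i>t})$. So $A_t$ and $\mathbb E[\Lambda U_t\mid\mathcal B_t]$ are functions of $(w_*,\Pi_t,(x_i)_{i>t})$ alone.

It follows that $Y_{t-1}-Y_t$ is affine in $(\nu_i)_{i>t}$, with coefficients independent of these noises. Therefore
$$\mathbb E|Y_{t-1}-Y_t|^2\ge\sum_{i>t}\mathbb E|(A_{t-1}-A_t)x_i|^2 .$$
For $t<i$ we have $A_tx_i=\mathbb E[\Lambda x_i\mid\mathcal B_t]$. Sum over $t>N_0$ and exchange the order of summation. By orthogonality, the left side of the lemma is at least
$$\sum_{i>N_0}\Big(\operatorname{mmse}(\Lambda x_i\mid\mathcal B_{i-1})-\operatorname{mmse}(\Lambda x_i\mid\mathcal B_{N_0})\Big). \tag{13}$$

For the subtracted term, estimate $\Lambda$ from the vectors $x_j$ with $j>N_0$ and $j\ne i$, using the estimator in (B3). Its error is independent of $x_i$ given $\Lambda$, so the term is at most $Cd^2/N$. These terms total at most $Cd^2$.

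For the other term, suppose that $n:=N-i$ is at least $t_*$. Let
$$W=\big(w_*,\Pi_{i-1},\nu_i,(x_j,\nu_j)_{j>i}\big).$$
Then $\mathcal B_{i-1}=\sigma(W,x_i)$, and $x_i\sim\mathcal N(0,\Lambda^{-1})$ given $(\Lambda,W)$. We apply Lemma 5 with $V=\Lambda$, $\mu=0$ and $z=x_i$. Here $\|V\|\le1+\eta$.

*Information.* The matrix $\hat H=\frac1n\sum_{j>i}x_jx_j^\top$ is a function of $W$. By (B3) and concavity of $\log\det$,
$$\mathrm I(x_i;\Lambda\mid W)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(0,H)\,\|\,\mathcal N(0,\hat H)\big)\le\tfrac12\Big(\frac{nd}{n-d-1}-d\Big)=\frac D{n-d-1}.$$
The exponential factor is again at least $1-C\eta$.

*Entropy.* The posterior of $\Lambda$ given $(x_j)_{j>i}$ has score $\nabla\log\pi(\Lambda)+\frac12\sum_{j>i}(H-x_jx_j^\top)$. Given $\Lambda$, the matrices $H-x_jx_j^\top$ are independent and centered, with mean squared norm
$$(\operatorname{tr}H)^2+\operatorname{tr}H^2\le\frac{2D}{(1-\eta)^2}.$$
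By (11), the score has mean squared norm at most $(1+C\eta)nD/2$. The variables $w_*$ and $(\nu_j)$ are independent of $\Lambda$ and the features. So (B2) and (10) give
$$\mathsf N(\Lambda\mid W)\ge(1-C\eta)\,2\alpha/n .$$

Hence $\operatorname{mmse}(\Lambda x_i\mid\mathcal B_{i-1})\ge(1-C\eta)\,\alpha d^2/n$. Summing over $t_*\le n<N-N_0$ in (13) proves the lemma. ∎

*Proof of Theorem 2.* Since $\mathcal B_{N_0}\subseteq\mathcal A_{N_0}$, Lemmas 6 and 7 add up to
$$\operatorname{mmse}(\Lambda U_N\mid w_*,\Pi_N)\ge(2-C\eta)\,\alpha d^2\log(N/d)-C_\eta d^2 .$$
Insert this into (12) and average over the seed. Some $H$ in the support of the prior has risk at least the average. ∎

**Remark (Known covariance).** Inequality (12) and Lemma 6 remain valid when $\Lambda=I$ is fixed. An algorithm that is told the covariance therefore obeys Theorem 2 with $1-\eta$ in place of $2-\eta$. In particular, it still cannot match the ERM to second order.

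## A Finite precision

In the setting of Corollary 3, the state of Algorithm 1 consists of $O(1)$ vectors. Round every coordinate to a grid after each sample.

The losses are quadratic, so each step is an affine map of the state, and its linear part is independent of the past. The difference between the rounded and exact runs is therefore the sum of the rounding errors, each multiplied by the linear parts of the later steps.

The map $I-\gamma\nabla^2\psi_i$ does not increase the $L^2$ norm, because $(1-\gamma)^2+\gamma^2\ell^2\le1$. The same holds for the warm-up step. A stage has at most $N$ steps, and $\lambda_k,\ell\le N$. So one stage multiplies the $L^2$ norm of a perturbation by at most $N^C$. There are at most $C_\epsilon\log N$ stages, and the total amplification is at most $\exp(C_\epsilon\log^2N)$.

A grid of spacing $\exp(-C'_\epsilon\log^2N)$ thus changes the output by at most $N^{-10}$ in $L^2$. Applied to the constant terms of the affine maps, the same amplification bound shows that the state always has $L^2$ norm at most $\exp(C_\epsilon\log^2N)$, after averaging over $w_*$.

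Give each coordinate the range $\pm\exp(C'_\epsilon\log^2N)$, and output $0$ on overflow. By Markov's inequality and a union bound, overflow has probability at most $N^{-20}$. These changes add $o(N^{-2})$ to the risk, and the state occupies $O(C'_\epsilon d\log^2N)$ bits.

## B Entropy and Wishart inequalities

**(B1) Maximum entropy.** For a random $V\in\mathbb R^D$ and a fixed $v$,
$$h(V)\le\tfrac D2\log\big(2\pi e\,\mathbb E|V-v|^2/D\big).$$

**(B2) Stam's inequality** (Stam, 1959; Carlen, 1991). If $V\in\mathbb R^D$ has a finite second moment and a density $p$ with $\sqrt p\in H^1(\mathbb R^D)$, then $\mathsf N(V)\ge D/\mathbb E|\nabla\log p(V)|^2$. Applying this conditionally and using Jensen's inequality gives
$$\mathsf N(V\mid W)\ge\frac D{\mathbb E|\nabla\log p(V\mid W)|^2}.$$
The conditional form is due to Efroimovich (1979).

**(B3) Inverse Wishart moments** (von Rosen, 1988). Let $\Omega=\sum_{i\le n}x_ix_i^\top$, where the $x_i\sim\mathcal N(0,\Lambda^{-1})$ are independent and $n>d+3$. Then $\mathbb E\Omega^{-1}=\Lambda/(n-d-1)$. For $\Lambda=I$,
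$$\mathbb E\operatorname{tr}\Omega^{-2}=\frac{d(n-1)}{(n-d)(n-d-1)(n-d-3)}.$$
Expanding the square and changing variables gives, for every $\Lambda$,
$$\mathbb E\big\|(n-d-1)\Omega^{-1}-\Lambda\big\|_F^2\le\frac{2D\|\Lambda\|^2}{n-d-3}.$$

**(B4) Gaussian matrices** (Davidson and Szarek, 2001). Let $X$ be an $n\times d$ matrix of independent standard Gaussians, with $n\ge d$. Then $\mathbb E\|X\|\le\sqrt n+\sqrt d$. Each of the events
$$\sigma_{\max}(X)\ge\sqrt n+\sqrt d+u,\qquad\sigma_{\min}(X)\le\sqrt n-\sqrt d-u$$
has probability at most $e^{-u^2/2}$. For $n=d$, the matrix $(X+X^\top)/2$ is standard Gaussian on the space of symmetric matrices.
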